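\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ngl}{\mathrm{neg}}

\title{A Sharp Threshold for the Source of One-Step Generative Samplers\\ for Bayesian Inverse Problems in Function Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a one-step posterior sampler has a limit under mesh refinement. The sampler is the exact flow-matching map that Mean Flows aims to learn, with a Gaussian source that is diagonal in the eigenbasis of the prior. For a Mat\'ern prior of order $\alpha$ and a Mat\'ern source of order $\beta>\alpha$, the discretized maps converge for every $\theta$-H\"older forward map if and only if
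\[
\theta>\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.
\]
At and below this exponent, one scalar observation can make the maps diverge for almost every seed, although each map is an exact sampler and the posteriors converge. We also settle the two ends of the scale. A source works for all continuous forward maps exactly when it is at least as rough as the prior, so white noise qualifies. For Lipschitz forward maps, every source works.
\end{abstract}

\section{Introduction}

In a PDE inverse problem the unknown is a function, and the Bayesian posterior is a measure on a function space \cite{stuart}. Computations use finitely many modes, so a sampling method should have a limit as their number grows. For Markov chain Monte Carlo, this requirement leads to proposals built from the prior covariance \cite{cotter}.

Flow matching \cite{lipman,albergo,liu} replaces the chain by an ODE that carries a Gaussian source to the target. Mean Flows \cite{geng} learns the endpoint map of this ODE, so that a sample costs one network evaluation. Cheng, Wang and Wang \cite{cww} recently used this construction for posterior sampling with neural operators. They argue that the source must have the same Cameron--Martin space as the prior, and they regard both white noise and smoother radial basis function (RBF) noise as inconsistent. Their evidence consists of experiments and of Lipschitz estimates for consistent sources, based on \cite{meng}, when the forward map is linear or of class $C_b^2$.

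A different rule asks only that the source be at least as rough as the data. Chen and Vanden-Eijnden \cite{cve} show that, for Gaussian targets, this is the condition for a bounded velocity near the source. They prove well-posedness of the ODE, stopped before its endpoint, for such targets and for targets with bounded support in the Cameron--Martin space of the source. Related support conditions appear in \cite{kerrigan,nago}. Reverse SDEs are treated in \cite{pidstrigach} under support or smoothness conditions. Shikhman \cite{shikhman} proves $L^2$ convergence of the discretized velocities along the interpolation path. When the source equals the prior, the endpoint map is that of Kim and Milman \cite{km}, which has dimension-free Lipschitz bounds for Lipschitz log-likelihoods \cite{fms}.

For nonlinear problems, these works give sufficient conditions. They do not decide when the object that a one-step neural operator should approximate exists. Let $T_n$ be the exact one-step map with $n$ modes, and use the same random seed at every resolution. We call the source \emph{admissible} if $T_n$ converges.

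\medskip
Three questions arise: whether rough sources are admissible, whether smooth sources can be, and where the boundary lies. We answer them for sources that are diagonal in the eigenbasis of the prior.

First, a source at least as rough as the prior is admissible whenever the discretized forward maps converge (Theorem~\ref{thm:rough}). No smoothness, boundedness or early stopping is needed. This includes white noise.

Second, for Lipschitz forward maps every source is admissible, however smooth (Theorem~\ref{thm:lip}). If the forward map is also bounded, the convergence rate is uniform over all sources. Thus neither rule above is necessary for the limit to exist.

Third, and this is our main result, there is a sharp transition between these regimes. A Mat\'ern source of order $\beta$ is admissible for a Mat\'ern prior of order $\alpha$ and all $\theta$-H\"older forward maps if and only if
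\begin{equation}\label{eq:main}
\beta(1-\theta)^2<\alpha(1+\theta)^2
\end{equation}
(Theorem~\ref{thm:class}). When \eqref{eq:main} fails, we construct a problem in which one fixed coefficient of the sample keeps changing as finer modes are added. No single map, and hence no single neural operator, then approximates $T_n$ at high resolutions.

The counterexample follows the idea of Tsirelson's SDE without a strong solution \cite{tsirelson}, in which information arrives from an infinitely remote past; see also \cite{dfst}. A white source generates coarse modes first \cite{rissanen}. A source smoother than the prior reverses this order, and so has such a past. The positive results use Gaussian smoothing estimates of the kind familiar from regularization by noise \cite{dpf}. The new work is to realize the first mechanism inside a flow-matching ODE and to show that the two meet exactly at \eqref{eq:main}.

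Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:rot} rewrites the ODE and derives estimates valid for all sources. Section~\ref{sec:theory} proves the convergence and divergence theorems. Section~\ref{sec:examples} applies them to standard kernels and to Darcy flow, and Section~\ref{sec:conclusion} discusses their scope.

\section{Preliminaries}\label{sec:prelim}

We describe the inverse problem in Section~\ref{sec:bip} and the one-step maps in Section~\ref{sec:maps}.

\subsection{Functional inverse problems and their discretization}\label{sec:bip}

Let $\cH$ be a Hilbert space with orthonormal basis $(e_k)_{k\ge1}$, and let $P_n$ be the projection onto the first $n$ coordinates. The prior is $\mathcal N(0,\Lambda)$, where $\Lambda e_k=\lambda_ke_k$, $\lambda_k>0$ and $\sum_k\lambda_k<\infty$. We observe a Borel forward map $\cG:\cH\to\mathbb R^m$ with additive noise $\mathcal N(0,\sigma^2I_m)$. Given the observation $y$, the posterior is
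\[
\pi^y(dx)\propto\ell(\cG(x))\,\mathcal N(0,\Lambda)(dx),\qquad \ell(g):=e^{-|y-g|^2/2\sigma^2}.
\]
The discretized posterior $\pi^y_n$ is defined in the same way, with prior $\mathcal N(0,P_n\Lambda)$.

\begin{assumption}[Consistent discretization]\label{a:cons}
For $X\sim\mathcal N(0,\Lambda)$, we have $\cG(P_nX)\to\cG(X)$ in probability.
\end{assumption}

This is assumed throughout. It holds for every continuous $\cG$. Some results use the following stronger condition, with $0<\theta\le1$.

\begin{assumption}[$\theta$-H\"older forward map]\label{a:holder}
There is $K<\infty$ such that, for all $x,x'\in\cH$,
\[
|\cG(x)-\cG(x')|\le Ke^{K(\|x\|_\cH+\|x'\|_\cH)}\|x-x'\|_\cH^\theta .
\]
\end{assumption}

We work with whitened coefficient sequences $u=(u_k)$, on which all arithmetic is coordinatewise. Put
\[
Ju:=\sum_k\sqrt{\lambda_k}\,u_ke_k,\qquad \|u\|:=\|Ju\|_\cH,\qquad |u|^2:=\sum_ku_k^2 ,
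\]
and let $\langle\cdot,\cdot\rangle$ be the $\ell^2$ pairing. Let $\gamma$ be the law of an i.i.d.\ standard normal sequence, and set
\[
f_n(u):=\ell(\cG(JP_nu))\in(0,1],\qquad \cZ_n:=\textstyle\int f_n\,d\gamma .
\]
By Assumption~\ref{a:cons}, $f_n\to\ell\circ\cG\circ J$ in $L^2(\gamma)$. Hence $\inf_n\cZ_n>0$ and $\pi_n^y\to\pi^y$ weakly. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on the resolution, the seed, the time, or the index of a mode or band.

\subsection{One-step maps and admissible sources}\label{sec:maps}

A \emph{source} is a covariance $C$ with $Ce_k=c_ke_k$ and $c_k>0$. It need not be trace class. Its mismatch with the prior is measured by
\[
\delta_k:=\sqrt{c_k/\lambda_k}.
\]
The source is consistent in the sense of \cite{cww} when $\delta_k\asymp1$. For white noise $\delta_k\to\infty$, and for a source smoother than the prior $\delta_k\to0$.

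Take independent $X\sim\pi_n^y$ and $\Xi\sim\mathcal N(0,P_nC)$, and define
\[
Z_t:=(1-t)X+t\Xi,\qquad v_n(z,t):=\E[\Xi-X\mid Z_t=z].
\]
The one-step map $\mathcal T_n$ sends $z_1$ to $\lim_{t\downarrow0}z_t$, where $\dot z_t=v_n(z_t,t)$. In Mean-Flow notation, $\mathcal T_n(z)=z-w_n(z,0,1)$, with $w_n$ the average of $v_n$ along the trajectory. We couple the resolutions through one seed $\xi\sim\gamma$:
\[
T_n(\xi):=\mathcal T_n\Big(\sum_{k\le n}\sqrt{c_k}\,\xi_ke_k\Big).
\]

\begin{definition}[Admissibility]
The source is admissible for $(\cG,\sigma,y)$ if $T_n$ converges in $L^2(\gamma;\cH)$. It is admissible for $\cG$ if this holds for all $\sigma$ and $y$.
\end{definition}

We check below that $T_n(\xi)\sim\pi_n^y$. A limit $T$ is therefore an exact one-step sampler for $\pi^y$.

\section{One-Step Transport in Rotating Coordinates}\label{sec:rot}

For a mismatched source, $v_n$ has a linear part that becomes singular as $n\to\infty$. We remove it in Section~\ref{sec:derive} and estimate what remains in Section~\ref{sec:apriori}.

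\subsection{Derivation of the normalized flow}\label{sec:derive}

Use the time $s=(1-t)/t\in[0,\infty)$, and give each mode an angle:
\[
\varphi_k(s):=\arctan(s/\delta_k),\qquad r_k:=\sin\varphi_k,\qquad q_k:=\cos\varphi_k .
\]
Then $\dot\varphi_k=q_k^2/\delta_k$ and $q_k\,d\varphi_k=dr_k$. With $\zeta\sim\gamma$, define
\[
F^n(s,u):=\E f_n(ru+q\zeta),\qquad N^n(s,u):=\E[\zeta f_n(ru+q\zeta)],\qquad b^n:=N^n/F^n .
\]
These functions depend on $n$ coordinates only. They are smooth in $(s,u)$, because $f_n$ is bounded and $q_k>0$. Also $N_k^n=0$ for $k>n$.

\begin{lemma}[Normalized flow]\label{lem:flow}
For $\gamma$-almost every $\xi$, the equation
\begin{equation}\label{eq:ode}
dU^n_k=b^n_k(s,U^n)\,d\varphi_k(s),\qquad U^n(0)=\xi,
\end{equation}
has a unique solution on $[0,\infty)$, and
\begin{equation}\label{eq:law}
U^n(s)\sim \cZ_n^{-1}F^n(s,\cdot)\,\gamma .
\end{equation}
For every $S\ge0$,
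\begin{equation}\label{eq:length}
\E\sum_k\sqrt{\lambda_k}\int_S^\infty|dU_k^n|\le \cZ_n^{-1}\Big(\sum_k\lambda_k\big(\tfrac\pi2-\varphi_k(S)\big)\Big)^{1/2}.
\end{equation}
In particular $U^n(\infty)$ exists, and $T_n(\xi)=JP_nU^n(\infty)\sim\pi_n^y$.
\end{lemma}

\begin{proof}
Only the first $n$ coordinates move. Write the coefficients of $X$ and $\Xi$ as $\sqrt{\lambda_k}x_k$ and $\sqrt{c_k}g_k$. Dividing the $k$-th coefficient of $Z_t$ by $((1-t)^2\lambda_k+t^2c_k)^{1/2}$ gives $u_k=r_kx_k+q_kg_k$. Its derivative in $s$ is $\dot\varphi_k\zeta_k$, where $\zeta=qx-rg$. The change $(x,g)\mapsto(u,\zeta)$ is orthogonal, and $x=ru+q\zeta$. So $(u,\zeta)$ has density $f_n(ru+q\zeta)/\cZ_n$ with respect to the standard Gaussian. It follows that $u$ has the law in \eqref{eq:law} and that $\E[\zeta\mid u]=b^n(s,u)$. The flow-matching ODE thus becomes \eqref{eq:ode}.

We use \cite[Proposition 8.1.8]{ags}. If a weakly continuous curve of probability measures on $\mathbb R^n$ solves the continuity equation for a smooth field that is integrable along the curve, then almost every characteristic is global, and the flow transports the curve. This applies on bounded time intervals, since $|N^n|\le1$. It gives existence and \eqref{eq:law}.

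Expand $f_n=\sum_\nu\hat f_\nu H_\nu$ in orthonormal Hermite polynomials, and let $1_k$ be the $k$-th unit multi-index. Gaussian integration by parts and Mehler's formula give
\[
N_k^n=q_k\sum_\nu\hat f_\nu\sqrt{\nu_k}\,r^{\nu-1_k}H_{\nu-1_k}.
\]
Since $0\le r_k,q_k\le1$,
\[
\sum_k\int_0^\infty\|N_k^n\|_{L^2(\gamma)}^2\,d\varphi_k
\le\sum_{\nu\ne0}\hat f_\nu^2\int_0^\infty\sum_k\nu_kr^{\nu-1_k}\,dr_k
=\sum_{\nu\ne0}\hat f_\nu^2\int_0^\infty d(r^\nu)\le1 .
\]
By \eqref{eq:law}, $\E|b^n_k(s,U^n(s))|=\cZ_n^{-1}\|N_k^n\|_{L^1(\gamma)}$. Cauchy--Schwarz now gives \eqref{eq:length}. Finally, $u\to x$ as $s\to\infty$, which identifies the law of the endpoint.
\end{proof}

Changing to another monotone scalar interpolation schedule only reparametrizes $s$. The same is true of multiplying $C$ by a constant, even one that depends on $n$. Neither operation changes $T_n$, so the normalization of discrete white noise plays no role.

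\subsection{Comparison of two resolutions}\label{sec:apriori}

When comparing resolutions $n<\tilde n$, we write $U,F,N,b$ for the objects at resolution $n$, and $\tilde U,\tilde F,\tilde N,\tilde b$ for those at resolution $\tilde n$. We often omit the argument $s$.

\begin{lemma}[Reduction to finite times]\label{lem:reduce}
Suppose that, for every $S<\infty$, $\|U(S)-\tilde U(S)\|\to0$ in probability as $n,\tilde n\to\infty$. Then the source is admissible for $(\cG,\sigma,y)$.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:length} tends to zero as $S\to\infty$, uniformly in $n$. Hence $T_n=JU^n(\infty)-J(I-P_n)\xi$ is Cauchy in probability. Moreover $\E\|T_n\|_\cH^4\le\E\|\xi\|^4/\cZ_n\lesssim1$, so it converges in $L^2$.
\end{proof}

Put $\varepsilon:=\|f_n-f_{\tilde n}\|_{L^2(\gamma)}$, which tends to zero, and
\[
\cE(s,u):=\big(\E(f_n-f_{\tilde n})^2(ru+q\zeta)\big)^{1/2}.
\]
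Then $\|\cE(s,\cdot)\|_{L^2(\gamma)}=\varepsilon$. Bessel's inequality and \eqref{eq:law} give
\begin{equation}\label{eq:cons}
|F-\tilde F|\le\cE,\qquad|N-\tilde N|\le\cE,\qquad
\E\,\cE(U)^2\lesssim\varepsilon^2,\qquad \E\,\frac{\cE(U)}{F(U)}\lesssim\varepsilon .
\end{equation}

\begin{lemma}[Increments of the velocity]\label{lem:inc}
Let Assumption~\ref{a:holder} hold, and fix $M<\infty$. On the ball $\|u\|\le M$ we have $F^n\gtrsim1$, and therefore $|b^n|\lesssim1$ and $|b-\tilde b|\lesssim\cE$. If $u$ and $u+h$ lie in this ball and $h$ is finitely supported, then
\begin{equation}\label{eq:inc}
|b^n(s,u+h)-b^n(s,u)|\lesssim\|h\|^\theta\min\{1,|h/q|\}^{1-\theta}.
\end{equation}
The constants do not depend on the source.
\end{lemma}

\begin{proof}
The map $\cG$ is bounded on balls, and $\|\zeta\|^2\le2\operatorname{tr}\Lambda$ with probability at least $1/2$. This gives $F^n\gtrsim1$. Since $|N^n|\le1$, it remains to prove \eqref{eq:inc} for
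\[
I(u):=\E[g(\zeta)f_n(ru+q\zeta)],
\]
where $g=1$, or $g=\langle e,\cdot\rangle$ with $|e|=1$.

The function $\ell$ is Lipschitz, so the $f_n$ satisfy the bound of Assumption~\ref{a:holder} uniformly in $n$. Cauchy--Schwarz and Fernique's theorem give $|I(u+h)-I(u)|\lesssim\|h\|^\theta$.

For the other bound, write $h':=(r/q)h=|h'|v$ with $|v|=1$. By the Cameron--Martin formula, the derivative of $I$ along $h$ at a point $u'$ of the segment is
\[
|h'|\,\E\big[(g(\zeta)\langle v,\zeta\rangle-\partial_vg)\,f_n(ru'+q\zeta)\big].
\]
The first factor in the expectation has $L^2$ norm at most $\sqrt2$. It has conditional mean zero given $\zeta^\perp:=\zeta-\langle v,\zeta\rangle v$. We may therefore subtract $f_n(ru'+q\zeta^\perp)$ from the second factor, after which that factor has $L^2$ norm $O(\|qv\|^\theta)$. To finish, note that
\[
|h'|\,\|qv\|^\theta=|h'|^{1-\theta}\|rh\|^\theta\le|h/q|^{1-\theta}\|h\|^\theta .\qedhere
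\]
\end{proof}

We will use this lemma on the event
\[
\Omega_M:=\Big\{\sup_s\|U(s)\|+\sup_s\|\tilde U(s)\|\le M\Big\}.
\]
By \eqref{eq:length}, its complement has probability $O(1/M)$. On $\Omega_M$, any sequence whose coordinates lie between those of $U(s)$ and $\tilde U(s)$ has $\|\cdot\|$-norm at most $M$.

\section{Theory: source geometry and convergence under refinement}\label{sec:theory}

We prove three convergence theorems, then a divergence theorem, and finally combine them.

\subsection{Sources at least as rough as the prior}

\begin{theorem}[Rough sources are always admissible]\label{thm:rough}
If $\inf_k\delta_k>0$, the source is admissible for every $\cG$ that satisfies Assumption~\ref{a:cons}.
\end{theorem}

\begin{proof}
Fix $S$. On $[0,S]$ we have $\dot\varphi_k\lesssim1$ and $r_k/q_k=s/\delta_k\lesssim1$. By \eqref{eq:law}, $\E|b(U)|+\E|\tilde b(\tilde U)|\lesssim1$. Thus the event $\Omega:=\{\sup_{s\le S}|U-\tilde U|\le M\}$ has probability $1-O(1/M)$. From now on, constants may depend on $S$ and $M$.

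Let $|h|\le M$ and $h'=(r/q)h$. The Cameron--Martin formula, Cauchy--Schwarz and $f_{\tilde n}^2\le f_{\tilde n}$ give
\[
\tilde F(u)=\E\big[f_{\tilde n}(r(u+h)+q\zeta)\,e^{-\langle h',\zeta\rangle-|h'|^2/2}\big]\lesssim\tilde F(u+h)^{1/2}.
\]
Put $W(s):=1/\tilde F(\tilde U(s))\ge1$. By \eqref{eq:law}, $\E W(s)=1/\cZ_{\tilde n}$. On $\Omega$ we have $\tilde F^{-1/2}\lesssim W$ along the segment from $\tilde U$ to $U$.

Differentiation gives $D\tilde b(u)h=(\Sigma-I)h'$. Here $\Sigma$ is the covariance of $\zeta$ under the density $f_{\tilde n}(ru+q\zeta)/\tilde F(u)$. By Cauchy--Schwarz, its operator norm is at most $\sqrt3\,\tilde F(u)^{-1/2}$. Hence, on $\Omega$,
\begin{equation}\label{eq:roughlip}
|\tilde b(U)-\tilde b(\tilde U)|\lesssim W\,|U-\tilde U|.
\end{equation}

Next let $R:=\cE/F$. Using \eqref{eq:cons} and dividing by the larger of $F$ and $\tilde F$, we get
\[
|b-\tilde b|\le R+(|b|+|\tilde b|)\min\{1,R\}.
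\]
H\"older's inequality gives $|N^n|\lesssim(F^n)^{3/4}$. So $|b(U)|^2\lesssim1/F(U)$, and $|\tilde b(U)|^2\lesssim W$ on $\Omega$. Both bounds have expectation $O(1)$. By \eqref{eq:cons} and Cauchy--Schwarz,
\[
\E\big[\mathbf 1_\Omega|b-\tilde b|(U)\big]\lesssim\varepsilon+\sqrt\varepsilon .
\]
Gr\"onwall's inequality and \eqref{eq:roughlip} yield, on $\Omega$,
\[
|U(S)-\tilde U(S)|\lesssim\exp\Big(K\int_0^SW\,ds\Big)\int_0^S|b-\tilde b|(U)\,ds .
\]
The first factor is bounded in probability, and the second tends to zero in probability on $\Omega$. Since $\|\cdot\|\lesssim|\cdot|$ and $M$ is arbitrary, Lemma~\ref{lem:reduce} applies.
\end{proof}

\subsection{Lipschitz forward maps}

When $\delta_k\to0$, the rates $\dot\varphi_k$ are unbounded near $s=0$. Each mode, however, turns through a total angle of only $\pi/2$. For Lipschitz forward maps this is enough.

\begin{theorem}[All sources are admissible for Lipschitz forward maps]\label{thm:lip}
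Under Assumption~\ref{a:holder} with $\theta=1$, every source is admissible. If $\cG$ is bounded and globally Lipschitz, there is a constant $K$, independent of $n$ and of the source, such that
\begin{equation}\label{eq:lip}
\E\|T_n-T\|_\cH^2\le K\sum_{k>n}\lambda_k,\qquad
\|\mathcal T_n(z)-\mathcal T_n(z')\|_\cH\le K\|\Lambda^{1/2}C^{-1/2}(z-z')\|_\cH .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Delta:=U-\tilde U$ and $A(s):=\sum_k\lambda_k\varphi_k(s)\le\frac\pi2\operatorname{tr}\Lambda$. Cauchy--Schwarz in each coordinate gives
\[
\|\Delta(s)\|^2\le\frac\pi2\sum_k\lambda_k\int_0^s\big(b_k(U)-\tilde b_k(\tilde U)\big)^2d\varphi_k
\le\frac\pi2\int_0^s|b(U)-\tilde b(\tilde U)|^2\,dA .
\]
On $\Omega_M$ the last integrand is $O(\|\Delta\|^2+\cE(U)^2)$, by Lemma~\ref{lem:inc}. Gr\"onwall's inequality and \eqref{eq:cons} give $\E[\mathbf 1_{\Omega_M}\sup_s\|\Delta(s)\|^2]\lesssim\varepsilon^2$. Lemma~\ref{lem:reduce} proves admissibility.

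If $\cG$ is bounded and globally Lipschitz, the $f_n$ are uniformly Lipschitz and bounded below. The bounds of Lemma~\ref{lem:inc} then hold everywhere, and $\varepsilon^2\lesssim\sum_{k>n}\lambda_k$. Letting $\tilde n\to\infty$ gives the first estimate in \eqref{eq:lip}. For two seeds at one resolution, the same computation gives
\[
\|\Delta(s)\|^2\lesssim\|\Delta(0)\|^2+\int_0^s\|\Delta\|^2\,dA .
\]
Here $\|\Delta(0)\|=\|\Lambda^{1/2}C^{-1/2}(z-z')\|_\cH$, and the second estimate follows.
\end{proof}

In particular, for bounded Lipschitz $\cG$, the one-step maps from white noise are Lipschitz on $\cH$ uniformly in the resolution.

\subsection{H\"older forward maps above the threshold}

For $p>0$, define
\[
\theta_*(p):=\big(\sqrt{1+p}-\sqrt p\big)^2\in(0,1).
\]
For $0<\theta\le1$, the inequality $\theta>\theta_*(p)$ is equivalent to $(1-\theta)^2<4\theta p$.

The velocity now need not be Lipschitz, and we need a substitute for Gr\"onwall's inequality. For integers $j\ge0$ and bounded measurable $B\ge0$, put
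\[
Q_j(s):=\min\{1,2^{-j}/s\},\qquad I_jB(s):=\int_0^s2^jQ_j(t)^2B(t)\,dt,\qquad\chi(x):=\min\{x,x^\theta\},
\]
\[
\cK B:=\sum_{j\ge0}(2^{-pj}Q_j)^\theta\,\chi\big(I_jB/Q_j\big).
\]
Note that $\int_0^\infty2^jQ_j^2\,dt=2$. The function $\chi$ is increasing and subadditive, and $\chi(x)\le x^a$ for every $a\in[\theta,1]$.

\begin{lemma}[A multiscale Gr\"onwall lemma]\label{lem:gron}
Let $\theta_*(p)<\theta\le1$ and $S,K,\eta>0$. There is $\varepsilon_0>0$ such that every measurable $B$ with $0\le B\le K\min\{1,\varepsilon_0+\cK B\}$ on $(0,S]$ satisfies $\sum_j2^{-pj}I_jB(S)\le\eta$.
\end{lemma}

\begin{proof}
Suppose not. Take counterexamples with $\varepsilon_0\to0$, and let $B$ be their pointwise upper limit. For functions bounded by $K$, the $j$-th term of $\cK$ is at most $(2K2^{-pj})^\theta$. Fatou's lemma therefore gives
\[
0\le B\le K\min\{1,\cK B\},\qquad\sum_j2^{-pj}I_jB(S)\ge\eta .
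\]
We show that $B=0$.

\emph{Step 1: $B(s)\lesssim s^{1-\theta}$.} Fix $\kappa_0$ with $0<\kappa_0<\theta p-(1-\theta)^2/4$. Suppose that $B(s)\lesssim s^\kappa$ for some $\kappa\in[0,1-\theta]$, as is true for $\kappa=0$. Since $\kappa<1$,
\[
I_jB(s)\lesssim\min\{2^js^{1+\kappa},\,2^{-\kappa j}\}.
\]
Let $\kappa':=\min\{\kappa+\kappa_0,1-\theta\}$. If $2^js\le1$, we use $\chi(x)\le x$. The $j$-th term of $\cK B(s)$ is then at most a constant times
\[
2^{-\theta pj}(2^js)s^\kappa\le2^{-\theta pj}(2^js)^{\kappa'-\kappa}s^\kappa\le2^{-(\theta p-\kappa_0)j}s^{\kappa'}.
\]
If $2^js>1$, we use $\chi(x)\le x^{\theta+\kappa'}$. The term is then at most a constant times
\[
2^{-\theta pj}(2^js)^{\kappa'}2^{-\kappa(\theta+\kappa')j}=2^{-aj}s^{\kappa'},
\]
where
\[
a=\theta p+\kappa\theta-\kappa'(1-\kappa)\ge\theta p-\kappa(1-\theta-\kappa)-\kappa_0\ge\theta p-\tfrac14(1-\theta)^2-\kappa_0>0 .
\]
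Both bounds are summable in $j$, so $B(s)\lesssim s^{\kappa'}$. Finitely many repetitions reach the exponent $1-\theta$.

\emph{Step 2: $B=0$.} The function $\bar B(s):=s^{\theta-1}B(s)$ is bounded. Use $\chi(x)\le x$ and the fact that $sQ_j(s)$ is nondecreasing:
\begin{align*}
\bar B(s)&\le K\sum_j2^{-\theta pj}(sQ_j(s))^{\theta-1}\int_0^s2^jQ_j(t)^2t^{1-\theta}\bar B(t)\,dt\\
&\le K\int_0^s\Big(\sum_j2^{-\theta pj}\,2^jQ_j(t)^{1+\theta}\Big)\bar B(t)\,dt .
\end{align*}
The kernel is integrable, because $\int_0^\infty2^jQ_j^{1+\theta}dt=1+1/\theta$. The linear Gr\"onwall inequality gives $\bar B=0$.
\end{proof}

\begin{theorem}[Convergence above the critical exponent]\label{thm:holder}
Suppose that $\sqrt{\lambda_k}\lesssim\delta_k^p$ for some $p>0$. Then the source is admissible for every $\cG$ that satisfies Assumption~\ref{a:holder} with $\theta>\theta_*(p)$.
\end{theorem}

\begin{proof}
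Fix $S$ and $M$, and work on $\Omega_M$. Divide the modes into bands. Band $0$ is $\{k:\delta_k>1/2\}$, and band $j\ge1$ is $\{k:2^{-j-1}<\delta_k\le2^{-j}\}$. For $k$ in band $j$ and $s\le S$,
\[
\sqrt{\lambda_k}\lesssim2^{-pj},\qquad q_k\asymp Q_j,\qquad\dot\varphi_k\lesssim2^jQ_j^2 .
\]
Let $D_j(s)$ be the $\ell^2$ norm of the part of $U(s)-\tilde U(s)$ in band $j$, and put
\[
B(s):=|\tilde b(U(s))-\tilde b(\tilde U(s))|\lesssim1,\qquad
\varepsilon_j':=\int_0^S2^jQ_j^2\,\cE(U)\,ds .
\]
By \eqref{eq:cons}, $\E\varepsilon_j'\lesssim\varepsilon$. By \eqref{eq:ode} and Lemma~\ref{lem:inc}, $D_j\lesssim\varepsilon'_j+I_jB$.

Pass from $\tilde U(s)$ to $U(s)$ one band at a time. Only finitely many bands differ. Applying \eqref{eq:inc} to each change gives
\[
B\lesssim\sum_j(2^{-pj}Q_j)^\theta\chi(D_j/Q_j)\lesssim\sum_j(2^{-pj}\varepsilon'_j)^\theta+\cK B .
\]
The first sum on the right has expectation $O(\varepsilon^\theta)$. Lemma~\ref{lem:gron} therefore shows that
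\[
\|U(S)-\tilde U(S)\|\lesssim\sum_j2^{-pj}\big(\varepsilon'_j+I_jB(S)\big)
\]
tends to zero in probability on $\Omega_M$. Since $M$ is arbitrary, Lemma~\ref{lem:reduce} applies.
\end{proof}

\subsection{Divergence at and below the threshold}

We now build a forward map from a sparse chain of modes. Each mode of the chain is displaced slightly, by an amount that depends on a fine digit of the next mode. The displacement is large enough to change the digit that the preceding mode reads.

\begin{theorem}[Failure of the function-space limit]\label{thm:div}
Consider either of the following cases.
\begin{itemize}
\item[(a)] $\inf_k\delta_k=0$.
\item[(b)] $\delta_k\to0$ and $|\log(\delta_{k+1}/\delta_k)|\lesssim1+|\log\delta_k|^{1/2}$. Moreover $\sqrt{\lambda_k}\gtrsim\delta_k^p$ for some $p>0$, and $0<\theta\le\theta_*(p)$.
\end{itemize}
There is a bounded map $\cG:\cH\to\mathbb R$, continuous in case (a) and globally $\theta$-H\"older in case (b), with the following property. For every $\sigma>0$ and all but finitely many $y$, every subsequence of $(T_n)$ diverges at $\gamma$-almost every seed. Furthermore, for each such $\sigma$ and $y$ there is $d_0>0$ such that
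\begin{equation}\label{eq:gap}
\liminf_{n\to\infty}\E\|T_n(\xi)-\widehat T(\xi)\|_\cH\ge d_0\qquad\text{for every measurable }\widehat T .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the forward map.} For $i\ge i_1$ we choose increasing indices $k_i$ and amplitudes $a_i>0$. We abbreviate the coordinate subscript $k_i$ to $i$, so that $\delta_i$ means $\delta_{k_i}$, $u_i$ means $u_{k_i}$, and so on. Put
\[
\omega_i:=8^i/a_i,\qquad\psi(x):=e^{-x^2/2},\qquad h(x):=2x\psi(x),
\]
\[
\cG(Ju):=\sum_{i\ge i_1}g_i(u),\qquad g_i(u):=a_i\,h(u_i)\sin(\omega_{i+1}u_{i+1}).
\]
We require
\begin{equation}\label{eq:sep}
\frac{a_{i+1}}{a_i}+\frac{\omega_{i+1}\delta_{i+1}}{\delta_i}=O(e^{-i^3}).
\end{equation}
The series then converges uniformly, so $\cG$ is bounded and continuous. In case (a), take $a_i=e^{-i^4}$ and choose the $k_i$ recursively.

In case (b), set
\[
\rho:=\frac2{1+\theta}>1,\qquad\tau_i:=\rho^i\sqrt i,\qquad m_i:=\rho^{2i/3},\qquad\log\frac1{a_i}:=\tau_i-\tau_{i-1}-m_i .
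\]
Let $k_i$ be the first index $k$ with $\log(1/\delta_k)\ge\tau_i$. Then $\log(1/\delta_i)=\tau_i+O(\sqrt{\tau_i})$, and the $k_i$ increase strictly if $i_1$ is large. We have
\[
\log\frac{\omega_{i+1}\delta_{i+1}}{\delta_i}=-m_{i+1}+O(\sqrt{\tau_{i+1}}),\qquad\log\frac{a_i}{a_{i+1}}\sim(\rho-1)^2\tau_{i-1},
\]
which proves \eqref{eq:sep}. As a function on $\cH$, $g_i$ has supremum $O(a_i)$ and Lipschitz constant $O(a_i\omega_{i+1}\delta_{i+1}^{-p})$. Its $\theta$-H\"older seminorm is thus $O(a_i(\omega_{i+1}\delta_{i+1}^{-p})^\theta)$. The hypothesis $\theta\le\theta_*(p)$ says that $\theta(1+p)\le\rho^{-2}$. Hence
\begin{align*}
\log\big(a_i(\omega_{i+1}\delta_{i+1}^{-p})^\theta\big)
&=\theta(1+p)\tau_{i+1}-(1+\theta)\tau_i+\tau_{i-1}+O(m_i)\\
&\le\rho^{i-1}\big(\sqrt{i+1}-2\sqrt i+\sqrt{i-1}\big)+O(m_i)\\
&\le-\tfrac14\rho^{i-1}i^{-3/2}+O(\rho^{2i/3}).
\end{align*}
The seminorms are summable, so $\cG$ is $\theta$-H\"older. The concave factor $\sqrt i$ is what covers the critical case.

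The rest of the proof uses only \eqref{eq:sep}. For $X\sim\mathcal N(0,\Lambda)$, let
\[
\mu:=\frac{\E\,\ell'(\cG(X))}{\E\,\ell(\cG(X))}.
\]
The numerator is real analytic in $y$, and it is nonzero when $|y|>\sup|\cG|$. So $\mu\ne0$ for all but finitely many $y$. We fix such a $y$.

We write $\ngl_i$ for any quantity that is $O(e^{-ci^3})$ for some $c>0$. This class is stable under shifts of $i$, multiplication by $e^{O(i^2)}$, and tail sums. It contains $a_i$ and $\delta_{i+1}/\delta_i$.

\smallskip
\emph{Step 2: the velocity of one mode.} Let $k_L\le n<k_{L+1}$. Then $f_n=\ell(\sum_{j<L}g_j)$. Fix $i$ with $i_1+2\le i\le L$. If $i=L$, the terms below that come from $g_i$ are absent. Put $x:=rU(s)+q\zeta$, and write $\E_\zeta$ for expectation over $\zeta$ alone. Let $A:=\sum_{j\le i-2}g_j(x)$, which depends only on the $x_j$ with $j<i$. Taylor's formula gives
\[
f_n(x)=\ell(A+g_{i-1})+\ell'(A)\,g_i+a_i\ngl_i,\qquad F=\E_\zeta\ell(A)+\ngl_i .
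\]
Both $F$ and $\E_\zeta\ell(A)$ are bounded below.

With the other coordinates fixed, $\ell(A+g_{i-1})=P(\omega_ix_i)$, where $P$ is $2\pi$-periodic and $\sup|P''|\lesssim a_{i-1}$. Its Fourier coefficients satisfy $\sum_l|l\hat P_l|\lesssim a_{i-1}$. Integration over $\zeta_i$ gives
\[
|\E_{\zeta_i}[\zeta_iP(\omega_ix_i)]|\le\sum_l|l\hat P_l|\,\omega_iq_i\,e^{-l^2\omega_i^2q_i^2/2}\lesssim a_{i-1}e^{-\omega_iq_i}.
\]
The integral of this bound against $d\varphi_i$ is $O(a_{i-1}/\omega_i)=a_i\ngl_i$.

In the term $\ell'(A)g_i$, the three random factors are independent, and $\E_\zeta[\zeta_ih(x_i)]=q_i\E_\zeta h'(x_i)$. Therefore
\begin{equation}\label{eq:bi}
b_i(U(s))=a_iq_i\,\mu_i(s)\,\E_\zeta h'(x_i)\,\E_\zeta\sin(\omega_{i+1}x_{i+1})+R_i(s),\qquad\int_0^\infty|R_i|\,d\varphi_i=a_i\ngl_i,
\end{equation}
where $\mu_i(s):=\E_\zeta\ell'(A)/\E_\zeta\ell(A)$ is bounded. In particular,
\begin{equation}\label{eq:move}
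|U_i(s)-\xi_i|\lesssim a_i,\qquad|U_i(s)-U_i(\infty)|\lesssim a_i\big(q_i(s)+\ngl_i\big).
\end{equation}
Since $b$ is bounded, we also have $|U_j(s)-\xi_j|\lesssim1$ for every $j$.

\smallskip
\emph{Step 3: a recursion for the phases.} Define $\Phi_i:=\omega_iU_i(\infty)$ for $i\le L$, and $\Phi_{L+1}:=0$. For a large integer $I$, let
\[
\Omega^I:=\{|\xi_j|\le\max\{j,I\}\text{ for all }j\ge i_1\}.
\]
Its probability tends to one as $I\to\infty$. We claim that on $\Omega^I$, for $I\le i\le L$,
\begin{equation}\label{eq:rec}
\Phi_i=\omega_i\xi_i+8^i\mu\,\psi(\xi_i)\sin\Phi_{i+1}+\ngl_i,
\end{equation}
with constants independent of $I$ and $L$.

For $i=L$ this follows directly from \eqref{eq:bi}. For $i<L$, consider the time window
\[
e^{-i^3/2}\delta_i\le s\le e^{i^3/2}\delta_i .
\]
Its complement has $d\varphi_i$-measure $\ngl_i$. Inside it, \eqref{eq:sep} gives
\[
\omega_{i+1}q_{i+1}\le\omega_{i+1}\delta_{i+1}/s=\ngl_i,\qquad \max_{j<i}r_j\le\max_{j<i}s/\delta_j=\ngl_i .
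\]
On $\Omega^I$ we have $|U_j(s)|\lesssim i$ for $j\le i+1$. We estimate the three factors of \eqref{eq:bi} inside the window.
\begin{itemize}
\item The total variation distance from $\mathcal N(r_jU_j,q_j^2)$ to $\mathcal N(0,1)$ is $O(r_j(1+|U_j|))$. Summing over $j<i$, and using $\sum_{j\ge i-1}a_j=\ngl_i$, gives $\mu_i(s)=\mu+\ngl_i$.
\item By \eqref{eq:move}, $\E_\zeta h'(x_i)=\E_\zeta h'(r_i\xi_i+q_i\zeta_i)+\ngl_i$.
\item By \eqref{eq:move} and $1-r\le q$,
\[
\E_\zeta|\omega_{i+1}x_{i+1}-\Phi_{i+1}|\lesssim\omega_{i+1}q_{i+1}(1+|U_{i+1}|)+8^{i+1}(q_{i+1}+\ngl_{i+1})=\ngl_i .
\]
\end{itemize}
Integrating \eqref{eq:bi}, with $q_i\,d\varphi_i=dr_i$, we obtain
\[
U_i(\infty)=\xi_i+a_i\mu\sin\Phi_{i+1}\int_0^1\E_\zeta h'\big(r\xi_i+\sqrt{1-r^2}\,\zeta_i\big)\,dr+a_i\ngl_i .
\]
Let $\mathcal L=\partial_x^2-x\partial_x$ be the Ornstein--Uhlenbeck generator. A direct computation gives $h'=(1-\mathcal L)\psi$. With $r=e^{-t}$, the integral is therefore $\int_0^\infty e^{-t}e^{t\mathcal L}(1-\mathcal L)\psi(\xi_i)\,dt=\psi(\xi_i)$. Multiplying by $\omega_i$ proves \eqref{eq:rec}.

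Now define the exact recursion
\[
V_{L+1}:=0,\qquad V_i:=\sin\big(\omega_i\xi_i+8^i\mu\,\psi(\xi_i)V_{i+1}\big).
\]
An error made at level $i$ is amplified by at most $e^{O(i^2)}$ on its way to level $I$. Hence
\begin{equation}\label{eq:shadow}
|\sin\Phi_I-V_I|\le\sum_{i\ge I}e^{O(i^2)}\ngl_i=\ngl_I\qquad\text{on }\Omega^I .
\end{equation}

\smallskip
\emph{Step 4: two resolutions stay apart.} We need two bounds for a standard normal variable $g$ and $0<\eta<1$:
\begin{align}
\mathbb P\big(|\sin(c+\omega g+B\psi(g))|\le\eta\big)&\lesssim\eta&&\text{if }c\in\mathbb R,\ \omega\ge1,\ |B|\le\omega/2,\label{eq:ac1}\\
\mathbb P\big(|\sin(B\psi(g))|\le\eta\big)&\lesssim\eta^{1/3}&&\text{if }|B|\ge1.\label{eq:ac2}
\end{align}
In \eqref{eq:ac1}, the phase has derivative between $\omega/2$ and $3\omega/2$. So the bad set has length $O(\eta)$ in each unit interval, and we sum against the Gaussian density. For \eqref{eq:ac2}, the set $\{v\in(0,1):|\sin Bv|\le\eta\}$ has length $O(\eta)$. The variable $\psi(g)$ has density $(\pi\log(1/v))^{-1/2}$, which lies in $L^{3/2}(0,1)$, so H\"older's inequality applies.

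Let $I\le L<\tilde L$, and let $\tilde V_i$ be the recursion started from $\tilde V_{\tilde L+1}=0$. Both $V_{i+1}$ and $\tilde V_{i+1}$ are functions of $(\xi_j)_{j>i}$, and so are independent of $\xi_i$. Take $I$ so large that $|\mu|a_i\le1/2$ and $|\mu|2^{i-3}\ge1$ for $i\ge I$. Let
\[
E_i:=\{|V_i-\tilde V_i|\ge4^{-i}\}.
\]
Since $V_{L+1}=0$, \eqref{eq:ac1} gives $\mathbb P(E_{L+1}^c)\lesssim4^{-L}$. For $I\le i\le L$,
\[
V_i-\tilde V_i=2\cos\big(\omega_i\xi_i+B_+\psi(\xi_i)\big)\sin\big(B_-\psi(\xi_i)\big),\qquad B_\pm:=\tfrac12\,8^i\mu\,(V_{i+1}\pm\tilde V_{i+1}).
\]
We always have $|B_+|\le\omega_i/2$, and $|B_-|\ge1$ on $E_{i+1}$. Condition on $(\xi_j)_{j>i}$, and apply \eqref{eq:ac1} and \eqref{eq:ac2} with $\eta=2^{-i}$. This gives $\mathbb P(E_{i+1}\setminus E_i)\lesssim2^{-i/3}$. Summing over $i$, we get $\mathbb P(E_I^c)\lesssim2^{-I/3}$.

\smallskip
\emph{Step 5: conclusion.} Let $k_{\tilde L}\le\tilde n<k_{\tilde L+1}$. For large $I$, \eqref{eq:shadow} shows that the phases at resolutions $n$ and $\tilde n$ satisfy $|\Phi_I-\tilde\Phi_I|\ge4^{-I}/2$ on $E_I\cap\Omega^I$. Put $d_I:=\sqrt{\lambda_{k_I}}\,4^{-I}/(2\omega_I)$. Looking at the coefficient of $e_{k_I}$, we find
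\[
\mathbb P\big(\|T_n-T_{\tilde n}\|_\cH<d_I\big)\le\eta_I\qquad\text{whenever }I\le L<\tilde L,
\]
where $\eta_I\to0$. Every subsequence contains such pairs with $n$ arbitrarily large. It therefore converges with probability at most $\eta_I$, for every large $I$, and so with probability zero. Finally, fix $I$ with $\eta_I\le1/2$. Then $\E\|T_n-T_{\tilde n}\|_\cH\ge d_I/2$ for all such pairs. The triangle inequality gives \eqref{eq:gap} with $d_0=d_I/4$.
\end{proof}

In this example each $T_n$ is an exact sampler, the likelihood is bounded above and below, and $\pi_n^y\to\pi^y$. Statistics of the generated samples therefore cannot reveal the failure. It concerns the dependence of the sample on the seed, which is what a one-step model has to learn.

\subsection{Classification of sources}

\begin{theorem}[Sharp admissibility criteria]\label{thm:class}
\leavevmode
\begin{itemize}
\item[(i)] A source is admissible for every continuous forward map if and only if $\Lambda\le KC$ for some $K<\infty$.
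\item[(ii)] Let $\lambda_k\asymp k^{-2\alpha/d}$ and $c_k\asymp k^{-2\beta/d}$, with $\alpha>d/2$ and $\beta\ge0$, and let $0<\theta\le1$. The source is admissible for every $\cG$ satisfying Assumption~\ref{a:holder} if and only if
\[
\beta(1-\theta)^2<\alpha(1+\theta)^2 .
\]
\end{itemize}
When either criterion fails, the conclusions of Theorem~\ref{thm:div} hold for a bounded scalar forward map in the corresponding class.
\end{theorem}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:rough} and~\ref{thm:div}(a). In part (ii), if $\beta\le\alpha$, the inequality holds and Theorem~\ref{thm:rough} applies. If $\beta>\alpha$, then $\delta_k\asymp k^{-(\beta-\alpha)/d}$ and $\sqrt{\lambda_k}\asymp\delta_k^p$ with $p=\alpha/(\beta-\alpha)$. For this $p$,
\[
\theta_*(p)=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},
\]
and the stated inequality is equivalent to $\theta>\theta_*(p)$. Theorem~\ref{thm:holder} gives sufficiency, and Theorem~\ref{thm:div}(b) gives necessity.
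\end{proof}

\section{Examples}\label{sec:examples}

We apply the results to the kinds of source compared in \cite{cww}, and then to an elliptic inverse problem.

\subsection{Choice of source kernels}

Take $\cH=L^2(\mathbb T^d)$ and $\Lambda=(-\Delta+\kappa^2I)^{-\alpha}$, and order the Fourier modes by the modulus of their frequency $j\in\mathbb Z^d$. The eigenvalues are then as in Theorem~\ref{thm:class}(ii).

For a periodized RBF kernel, $\log(1/\delta)=c|j|^2+O(\log(2+|j|))$ with $c>0$. Consecutive moduli differ by at most one. So the spectral hypotheses of Theorem~\ref{thm:div}(b) hold for every $p>0$, and $\theta_*(p)\to1$ as $p\to0$. Table~\ref{tab:sources} collects the conclusions.

\begin{table}[ht]
\centering
\caption{Admissibility for a Mat\'ern prior of order $\alpha$.}\label{tab:sources}
\begin{tabular}{lll}
\toprule
Source & Admissible for all $\cG$ with & Fails for some $\cG$ with\\
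\midrule
White noise & Assumption~\ref{a:cons} & none\\
Mat\'ern, $\beta\le\alpha$, any length scale & Assumption~\ref{a:cons} & none\\
Mat\'ern, $\beta>\alpha$ & $\theta>\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}$ & each $\theta\le\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}$\\[4pt]
RBF & $\theta=1$ & each $\theta<1$\\
\bottomrule
\end{tabular}
\end{table}

For example, the class of $\frac12$-H\"older forward maps allows exactly the source orders $\beta<9\alpha$.

\subsection{PDE inverse problems}

Consider the Darcy equation $-\nabla\cdot(e^x\nabla u)=g$ on the unit cube, with $u\in H_0^1$ and fixed $g\in H^{-1}$. Let $\cG(x)$ consist of finitely many bounded linear functionals of $u$. The energy estimate gives
\[
|\cG(x)-\cG(x')|\lesssim e^{2(\|x\|_\infty+\|x'\|_\infty)}\|x-x'\|_\infty .
\]
Take a Mat\'ern prior built from the Neumann Laplacian, with $\alpha>d/2$. Its samples are continuous, and its Karhunen--Lo\`eve series converges uniformly almost surely. So Assumption~\ref{a:cons} holds, and both the prior and white noise are admissible. If $\alpha>d$, we may take for $\cH$ the spectral Sobolev space of any order in $(d/2,\alpha-d/2)$, which embeds in $L^\infty$. Theorem~\ref{thm:lip} then makes every source admissible. This forward map is generally unbounded, so it is outside the $C_b^2$ class of \cite{cww}.

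Theorem~\ref{thm:rough} also covers level-set inversion \cite{iglesias}. There the permeability takes two positive values according to the sign of $x$, and $\cG$ is discontinuous. The zero set of a prior sample is almost surely Lebesgue null. The truncated permeabilities therefore converge almost everywhere, and Assumption~\ref{a:cons} follows from the energy estimate and dominated convergence.

\section{Conclusion}\label{sec:conclusion}

Whether a one-step posterior map exists in the function-space limit depends jointly on the source and on the forward map. A rougher source is never an obstruction. A smoother source is allowed only if the forward map is regular enough, and for Mat\'ern families the exact trade-off is \eqref{eq:main}.

Our results concern exact maps, spectral truncation, and sources that share an eigenbasis with the prior. The divergent examples are constructed for the purpose and do not come from a PDE. We do not analyze training. As observed in \cite{cww}, white noise does not take values in $\cH$, so the averaged velocity $z-\mathcal T_n(z)$ has no $\cH$-valued limit for that source. The samples themselves do converge. The advantage of prior-aligned sources over white noise reported there must therefore be explained by parameterization or optimization, since the limiting sampler exists for both.

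\begin{thebibliography}{99}
\bibitem{albergo} M.~S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.
\bibitem{ags} L. Ambrosio, N. Gigli, and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem{nago} G. Chen, S. Xu, P. Liu, X. Ren, P. Wang, A. Armaou, T. Zeng, and D. Ni. NAGO: Noise-aware generative operator via flow matching. arXiv:2610.38273, 2026.
\bibitem{cve} Y. Chen and E. Vanden-Eijnden. Scale-adaptive generative flows for multiscale scientific data. arXiv:2509.02971, 2025.
\bibitem{cww} Z. Cheng, L.-L. Wang, and Z. Wang. Preconditioned one-step generative modeling for Bayesian inverse problems in function spaces. arXiv:2603.14798, 2026.
\bibitem{cotter} S.~L. Cotter, G.~O. Roberts, A.~M. Stuart, and D. White. MCMC methods for functions: modifying old algorithms to make them faster. \emph{Statist. Sci.}, 28, 2013.
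\bibitem{dpf} G. Da Prato and F. Flandoli. Pathwise uniqueness for a class of SDE in Hilbert spaces and applications. \emph{J. Funct. Anal.}, 259, 2010.
\bibitem{dfst} L. Dubins, J. Feldman, M. Smorodinsky, and B. Tsirelson. Decreasing sequences of $\sigma$-fields and a measure change for Brownian motion. \emph{Ann. Probab.}, 24, 1996.
\bibitem{fms} M. Fathi, D. Mikulincer, and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. \emph{Calc. Var. Partial Differential Equations}, 63:61, 2024.
\bibitem{geng} Z. Geng, M. Deng, X. Bai, J.~Z. Kolter, and K. He. Mean flows for one-step generative modeling. arXiv:2505.13447, 2025.
\bibitem{iglesias} M.~A. Iglesias, Y. Lu, and A.~M. Stuart. A Bayesian level set method for geometric inverse problems. \emph{Interfaces Free Bound.}, 18, 2016.
\bibitem{kerrigan} G. Kerrigan, G. Migliorini, and P. Smyth. Functional flow matching. \emph{AISTATS}, 2024.
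\bibitem{km} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354:827--862, 2012.
\bibitem{lipman} Y. Lipman, R.~T.~Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem{liu} X. Liu, C. Gong, and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.
\bibitem{meng} X. Meng and Z. Wang. Pathway to $O(\sqrt d)$ complexity bound under Wasserstein metric of flow-based models. arXiv:2512.06702, 2025.
\bibitem{pidstrigach} J. Pidstrigach, Y. Marzouk, S. Reich, and S. Wang. Infinite-dimensional diffusion models. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{rissanen} S. Rissanen, M. Heinonen, and A. Solin. Generative modelling with inverse heat dissipation. \emph{ICLR}, 2023.
\bibitem{shikhman} L.~J. Shikhman. Discretization and statistical consistency of functional flow matching. arXiv:2608.04531, 2026.
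\bibitem{stuart} A.~M. Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numer.}, 19, 2010.
\bibitem{tsirelson} B.~S. Tsirelson. An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.}, 20, 1975.
\end{thebibliography}

\end{document}
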